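# Verifying the g-formula with a trial that records no outcomes, under a known ceiling on the exposure shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-term effect of a new treatment can be predicted from a target study of exposures and outcomes in two ways. One postulates an incremental shift of the exposure, and the other learns the shift from a trial. Both assume that the exposure and outcome are unconfounded. We show that using the two together can replace this assumption. Suppose that the treatment acts only through finite-valued exposures, that the trial transports, and that a known incremental shift bounds every individual's response. If the trial matches the predicted value of one exposure moment per visit, the incremental g-formula equals the mean outcome under treatment, although the model allows arbitrary unmeasured confounders. If the trial's law is within $\varepsilon$ of the prediction, the error is $O(\varepsilon^{1/2^r})$ for a fixed number of visits. Here $r-1$ counts the visits after the first at which the trial lacks the covariate history. For binary exposures and outcomes, and finite covariates that the trial records only up to some visit, this exponent is exact at almost every target law. Where the trial matches such a law, the shortest uniformly valid confidence interval has length of order $n^{-1/2^{r+1}}$, with $n$ the smaller sample size.

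## 1. Introduction

A trial of a counselling programme may show how it changes smoking, while only a separate cohort shows how smoking relates to mortality. Wen and Sarvet (2025) compare two strategies for learning the long-term effect (LTE) of such a treatment. The first reports a stochastic exposure effect (SEE) for a pre-specified exposure shift and assumes that the shift is right. The second, data integration, takes the shift from the trial. Their Theorem 2 and Figure 2 show that the strategies exchange knowledge of the shift for transportability of the trial. Both retain the assumption of no unmeasured exposure–outcome confounding.

We ask about the combination that this comparison leaves out. If an investigator has both a pre-specified shift and a trial, can the shared assumption be dropped?

It can, when the shift is a ceiling on each individual's response and the trial reaches the predicted exposure level. Multiplying the odds of exposure moves few people whose exposure is nearly decided already. Hidden variation in propensity therefore makes a trial fall short of the prediction computed from measured covariates. A trial with no shortfall rules out that variation without observing any outcome.

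Our main results determine how stable this conclusion is. With one visit and an exactly incremental treatment, the shortfall identifies the $\chi^2$ divergence between the counterfactual law and the g-formula law, including their unmeasured components. With several visits, weak early confounding can conceal the shortfall caused by stronger later confounding. Each later visit at which the trial lacks the covariate history then costs one more square root. We prove matching upper and lower bounds for binary exposures.

### 1.1 Related literature.

Kennedy (2019) introduced incremental propensity score interventions, and Díaz and Hejazi (2020) studied exponential tilts of general exposures. Their identification results assume no unmeasured confounding. The surrogacy condition of Athey et al. (2019) plays the same role in data integration.

One line of work relaxes such conditions with proxies or instruments recorded alongside the outcome (Imbens et al., 2022; Hung and Chen, 2026; Liu and Ghassami, 2026). Another postulates a bound on the strength of confounding, through odds ratios (Levis et al., 2024; Shen et al., 2026) or partial $R^2$ values (Chernozhukov et al., 2022; Huang et al., 2026). We use no auxiliary variable in the target study. We postulate a bound on the strength of the treatment and let the trial bound the confounding. The Cauchy–Schwarz step in Theorem 3 is the omitted-variable argument of Chernozhukov et al. The new point is that its exposure-side factor is identified.

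Several other ingredients are borrowed. Attenuation of odds ratios by omitted covariates is classical (Gail et al., 1984; Neuhaus et al., 1991), and the one-visit binary case of Theorem 1 is the equality case of that attenuation. Information on latent propensities has also been drawn from known measurement noise (Eckles et al., 2025) and from twins (Knaeble et al., 2024). The rate $n^{-1/4}$ is familiar from mixture models (Chen, 1995), and exponents $2^{-r}$ occur in error bounds for semidefinite systems (Sturm, 2000). To our knowledge, the longitudinal identification result, the divergence identity and the rates below are new.

### 1.2 Motivating examples.

*Example 1.* An analysis of HIV incidence represents an outreach programme as doubling the odds of pre-exposure prophylaxis use at each visit. A trial later reports use at each visit, but records neither infections nor time-varying risk behaviour. If the programme at most doubles anyone's odds, the trial's uptake curve carries information about confounding in the original analysis.

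*Example 2.* A policy adds $\log\delta$ to a screening score that contains independent standard logistic noise. Clinicians combine the score with private information in an arbitrary way to decide on a therapy. By the Neyman–Pearson lemma, the policy multiplies no patient's odds of therapy by more than $\delta$. Here the ceiling follows from the design. It corresponds to a trade-off function in the sense of Dong et al. (2022).

### 1.3 Organization of the paper.

Section 2 describes the data and the estimand. Section 3 treats trials that meet the prediction, and Section 4 treats trials that miss it. Section 5 gives optimal rates for confidence intervals. All proofs are in the appendices.

## 2. Data structure

### 2.1 Notations.

There are $T$ visits, and the variables are ordered as
$$U_1,L_1,M_1,\ \ldots,\ U_T,L_T,M_T,\ Y.$$
Here $M_t\in\{0,\ldots,K\}$ is the exposure, $L_t$ is measured in the target study, $U_t$ is never measured, and $Y\in[0,1]$ is the outcome. Unless stated otherwise, $L_t$ and $U_t$ take values in arbitrary standard Borel spaces. Overbars denote histories. The measured and full histories before $M_t$ are
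$$H_t=(\bar L_t,\bar M_{t-1}),\qquad F_t=(H_t,\bar U_t).$$

Let $P$ be the law of all variables in the target population under current practice. Let $P^a$ be their law in that population had everyone received treatment $a$.

| Source | Available data |
|---|---|
| $S=0$: target study | $O=(\bar L_T,\bar M_T,Y)$, drawn under $P$ |
| $S=1$: arm $a$ of the trial | $X$, a function of $(\bar L_T,\bar M_T)$ that includes $\bar M_T$, with law $Q$ |

### 2.2 Target estimand.

The estimand is $\Psi^a=E(Y^a\mid S=0)=E_{P^a}(Y)$. Fix $\delta>1$ and put $\Lambda=\delta^K$. Define
$$z_t=E_P(\delta^{M_t}\mid H_t)\in[1,\Lambda],\qquad W_t=\prod_{j\le t}\frac{\delta^{M_j}}{z_j},\qquad dG_t=W_t\,dP,$$
with $G_0=P$ and $G=G_T$. On the measured variables, $G$ is the usual g-formula law of the incremental intervention. It tilts each $P(m\mid H_t)$ by $\delta^m$ and leaves the other conditional laws unchanged.

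The target study identifies both the incremental g-formula
$$\psi^{inc}=E_G(Y)$$
and the law $G_X$ of $X$ under $G$. We regard $G_X$ as the prediction that an incremental analysis makes for the trial.

## 3. Identification: the trial meets the prediction

### 3.1 Identifying assumptions.

**Assumption 1 (Treatment acts through the exposures).** The laws $P$ and $P^a$ share the kernel of each $(U_t,L_t)$ given the preceding variables, and the kernel of $Y$ given the preceding variables. They differ only in their exposure kernels, $\pi_t(m\mid F_t)$ and $\pi_t^a(m\mid F_t)$.

**Assumption 2 (Source irrelevance).** $Q$ is the law of $X$ under $P^a$.

To state the last assumption, apply the incremental shift at the level of the full history:
$$Z_t=\sum_m\delta^m\pi_t(m\mid F_t),\qquad \pi_t^\delta(m\mid F_t)=\frac{\delta^m\pi_t(m\mid F_t)}{Z_t}.$$

**Assumption 3 (Incremental ceiling).** For the known value $\delta$, every $t$ and every value of $F_t$, the law $\pi_t^a$ is stochastically no larger than $\pi_t^\delta$.

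A *model* is any collection of kernels satisfying these assumptions. The unmeasured variables may affect all exposures and the outcome, and may respond to earlier exposures. We call the treatment *exactly incremental* if $\pi_t^a=\pi_t^\delta$ for all $t$.

When $K=1$, we write $\pi_t$ and $\pi_t^a$ for the probabilities of $M_t=1$, and we set
$$p_t=P(M_t=1\mid H_t),\qquad f(p)=\frac{\delta p}{1-p+\delta p}.$$
Assumption 3 then reads $\pi_t^a\le f(\pi_t)$: nobody's odds are multiplied by more than $\delta$. Individual responses may vary and may be negative.

**Remark 1.** The oracle assumption of Wen and Sarvet (2025) is an equality given measured covariates. Assumption 3 is an inequality given the full history. Their assumption, with an incremental shift, implies ours when there are no unmeasured variables, but not in general.

**Remark 2.** Source irrelevance may hold only given recorded baseline covariates. Under the usual positivity condition, one can then take $Q$ to be the trial law standardized to the target population. Theorems 1–4 are unchanged.

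Define the *shortfall* at visit $t$ by
$$\varepsilon_t=E_Q(\delta^{-M_t})-E_G(\delta^{-M_t}).$$
For a binary exposure, this is $1-1/\delta$ times the predicted uptake minus the uptake in the trial.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) The first nonzero term of $\varepsilon_1,\ldots,\varepsilon_T$, if there is one, is positive.*

*(b) If $\varepsilon_1=\cdots=\varepsilon_T=0$, then $P^a=G$. In particular, $\Psi^a=\psi^{inc}$.*

*(c) If all shortfalls vanish and $K=1$, then $M_t$ is independent of $\bar U_t$ given $H_t$ under $P$, for every $t$.*

Part (a) is a testable implication of the assumptions. Part (b) uses only $T$ numbers from the trial. In particular, the trial need not record covariates that the treatment affects through earlier exposures. Data integration counts such covariates among the exposures and needs them in both sources (Wen and Sarvet, 2025, Remark 1).

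### 3.2 Interpretation for stochastic exposure effects.

With more than two exposure levels, confounding can survive a zero shortfall. The g-formula can then be correct for the treatment and wrong for the stochastic intervention that it was derived for.

For example, take $T=1$, $K=2$, $\delta=2$ and no covariates. Let two equally common hidden types have exposure laws $(0,1,0)$ and $(2/3,0,1/3)$. Let $Y=1$ exactly when a person of the second type has $M=2$, so that $E_P(Y)=1/6$. An exactly incremental treatment produces the exposure law $(1/6,1/2,1/3)$, as predicted, and $\Psi^a=\psi^{inc}=1/3$. Drawing the exposure at random from that same law leaves the risk at $1/6$.

The choice of shift also matters. The next result characterizes the binary shifts whose g-formula a trial can verify.

**Theorem 2.** *Let $K=1$, and let $\varphi:[0,1]\to[0,1]$ be continuous with $\varphi(p)>p$ on $(0,1)$. Keep Assumptions 1–2, replace Assumption 3 by $\pi_t^a\le\varphi(\pi_t)$, and let $G^\varphi$ be the g-formula law with exposure probabilities $\varphi(p_t)$. The implication*
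$$Q(M_t=1)=G^\varphi(M_t=1)\ \text{ for all }t\quad\Longrightarrow\quad\Psi^a=E_{G^\varphi}(Y)$$
*holds in every model with $0<p_t<1$ if and only if $\varphi$ is strictly concave.*

Odds and probit shifts qualify. The multiplicative shift of Wen et al. (2023) is affine and does not. Agreement between a trial and that shift is compatible with a biased g-formula.

## 4. The trial misses the prediction

Call visit $t$ *scored* if $z_t$ is a function of $X$. This holds whenever the trial records $H_t$. For a binary exposure, it suffices that the target propensity score can be evaluated for each participant. At a scored visit, define
$$\rho_t=E_Q(z_t\delta^{-M_t})-1.$$
The corresponding quantity under $G$ is zero.

### 4.1 One visit.

Let $T=1$ and $X=(L,M)$, and drop the time index. The data integration formula of Wen and Sarvet (2025) is
$$\psi^{di}=E_Q\{E_P(Y\mid L,M)\}.$$
Put $\sigma^2=E_G\{\operatorname{Var}_P(Y\mid L,M)\}$, which the target study identifies.

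**Theorem 3.** *Suppose Assumptions 1–3 hold with $T=1$ and $X=(L,M)$.*

*(a) If the treatment is exactly incremental, the laws of $(U,L,M,Y)$ satisfy $\chi^2(P^a\,\|\,G)=\rho$, and*
$$|\Psi^a-\psi^{di}|\le\sigma\sqrt{\rho-\chi^2(Q\,\|\,G_X)}.\tag{1}$$
*Equality holds whenever $Y$ is an affine function of $z/Z$.*

*(b) Let $K=1$ and assume only $\pi\le\pi^a\le f(\pi)$. Write $q=Q(M=1\mid L)$ and $g=f(p)$. Then, with $0/0=0$,*
$$|\Psi^a-\psi^{di}|\le\sigma\left[E_P\left\{\frac{(q-p)(g-q)}{g(1-g)}\right\}\right]^{1/2}.\tag{2}$$

*(c) In the setting of (b), suppose that $p<q<g$ and $\operatorname{Var}_P(Y\mid L=l,M=1)>0$ in some stratum $l$ of positive probability. Then $\Psi^a$ is not point identified.*

The bound (2) multiplies the gain in uptake, $q-p$, by the distance from the ceiling, $g-q$. With a single stratum, $p=0.20$, $q=0.32$, $\delta=2$ and $\sigma=0.3$, the bias of data integration is at most $0.026$. We do not claim that (2) is sharp for every fixed outcome distribution.

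### 4.2 Several visits.

Let $\varepsilon=\|Q-G_X\|_1$ be the $L_1$ distance between the trial law and its prediction. For lower bounds and for estimation we use the following design.

**Assumption 4 (Finite design).** The exposures and outcome are binary, and each $L_t$ ranges over a fixed finite set with at least two elements. For some $s\in\{0,\ldots,T\}$, the trial records $X=(\bar L_s,\bar M_T)$.

Under this design, call a law $P_\circ$ of $O$ *regular* if two conditions hold. First, it is strictly positive. Second, for every $t>\max(s,1)$ and every value of $(H_{t-1},M_{t-1})$, the propensity $p_t$ is a nonconstant function of $L_t$. Regular laws form an open set of full Lebesgue measure.

**Theorem 4.** *(a) Suppose Assumptions 1–3 hold, and at most $r-1$ of the visits $2,\ldots,T$ are unscored. Then*
$$|\Psi^a-\psi^{inc}|\le C\,\varepsilon^{1/2^r},$$
*where $C$ depends only on $\delta$, $K$ and $T$.*

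*(b) Under Assumption 4, let $r=1+T-\max(s,1)$, and let $P_\circ$ be regular. There is $c>0$ such that, for every sufficiently small $x>0$, some exactly incremental model with target law $P_\circ$ satisfies*
$$\varepsilon\le x\qquad\text{and}\qquad\Psi^a-\psi^{inc}\ge c\,x^{1/2^r}.$$

The repeated square roots arise as follows. Confounding of size $\eta$ at one visit causes a shortfall of order $\eta^2$, but it can shift the next covariate by order $\eta$. If the trial does not record that covariate, the shift appears only as extra uptake at the next visit. This extra uptake can cancel the shortfall from confounding of size $\sqrt\eta$, and the process repeats.

A staggered start prevents the cancellation without recording any covariates.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, and the trial has $T$ arms. In arm $t$, suppose that $F_t$ has its law under $P$ and that $M_t$ is drawn from $\pi_t^a$. That is, treatment starts at visit $t$, and the exposure kernel under treatment does not depend on the starting time. Then $\varepsilon_t'=E(\delta^{-M_t}\mid\text{arm }t)-E_P(1/z_t)$ is nonnegative, and*
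$$|\Psi^a-\psi^{inc}|\le\sum_{t=1}^T\left(\frac{\delta+1}{\delta-1}\,\Lambda^t\,\varepsilon_t'\right)^{1/2}.$$

## 5. Rate-optimal interval estimation

Adopt Assumption 4 and put $r=1+T-\max(s,1)$. We observe independent i.i.d. samples of $n_0$ copies of $O$ under $P$ and $n_1$ copies of $X$ under $Q$. Let $n=\min(n_0,n_1)$ and fix $\alpha\in(0,1/2)$. An interval is *honest* if it covers $\Psi^a$ with probability at least $1-\alpha$ in every model satisfying Assumptions 1–4.

**Algorithm 1.**

1. Compute the g-formula law $\hat G$ from the empirical law of the target sample, setting $z_t=1$ at unobserved histories. Let $\hat\psi=E_{\hat G}(Y)$.
2. Compute $\hat\varepsilon=\|\hat Q-\hat G_X\|_1$, where $\hat Q$ is the empirical law of the trial sample.
3. Let $N$ be the number of possible values of $O$, and set $k_n=\{1+\Lambda^T(1+T\Lambda)\}\sqrt{N/n}\,/\alpha$.
4. With $C$ from Theorem 4(a), report $\hat I=\hat\psi\pm\{k_n+C(\hat\varepsilon+k_n)^{1/2^r}\}$.

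**Theorem 5.** *Suppose Assumptions 1–4 hold.*

*(a) The interval $\hat I$ is honest. In every model,*
$$E|\hat I|\le C'(\varepsilon+n^{-1/2})^{1/2^r},$$
*where $C'$ depends only on $\alpha,\delta,T$ and $N$.*

*(b) For every regular $P_\circ$ there is $c'>0$ with the following property. When the target law is $P_\circ$ and $Q=G_X$, every honest interval $I$ satisfies*
$$E|I|\ge c'\,n^{-1/2^{r+1}}\qquad\text{for all }n_0,n_1.$$

Thus $n^{-1/2^{r+1}}$ is the optimal length at every regular law at which the trial meets the prediction. It is $n^{-1/4}$ for any fixed $T$ if the trial records all covariates. With baseline covariates only, it is $n^{-1/8}$ for two visits and $n^{-1/16}$ for three. The usual root-$n$ intervals remain available to an investigator who assumes no unmeasured confounding. The slower rates are the cost of having the data establish that the g-formula is correct.

## 6. Discussion

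A pre-specified exposure shift and an external trial have been viewed as alternative sources of the same information. Under an individual-level ceiling, comparing them also gives information about confounding. For design, the results favour recording the covariates in the target propensity score at every visit, or staggering the start of treatment.

The main limitation is the ceiling itself. Data can refute a value of $\delta$ as too small but never as too large, because Assumption 3 weakens as $\delta$ grows. A loose ceiling produces a shortfall even without confounding, and the bounds widen accordingly. Unless $\delta$ is fixed by design, (2) is best reported over a range of values.

Assumption 1 also excludes direct effects of treatment on the covariates and the outcome. Finally, Algorithm 1 is meant to establish the rate. Its constants are conservative, and we have not assessed it numerically.

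## Appendix A. Two lemmas

Let $h(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ define the Hellinger distance, and write $\nu\phi$ for $\int\phi\,d\nu$. We use three standard facts:

- $h^2\le\|\mu-\nu\|_1$.
- $|\mu\phi-\nu\phi|\le h$ when $0\le\phi\le1$.
- Extending two laws by a common kernel leaves $h$ unchanged.

Let $h_t$ be the distance between the laws of $(F_t,M_t)$ under $P^a$ and under $G_t$, with $h_0=0$. Define
$$b_t=\sum_m\delta^{-m}\pi_t^a(m\mid F_t),\qquad D_t=b_t-\frac1{Z_t},\qquad V_t=\frac{(Z_t-z_t)^2}{Z_tz_t^2},$$
and put $e_t=E_{G_{t-1}}(D_t+V_t)$ and $\gamma=\Lambda(\delta+1)/(\delta-1)$. The term $D_t$ measures response below the ceiling, and $V_t$ measures hidden variation.

**Lemma 1.** *Under Assumptions 1 and 3, $D_t\ge0$ and*

*(i) $h_t\le h_{t-1}+\sqrt{\gamma e_t}$, and $|\Psi^a-\psi^{inc}|\le h(P^a,G)=h_T$.*

*If Assumption 2 also holds, then*

*(ii) $|e_t-\varepsilon_t|\le h_{t-1}$;*

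*(iii) $e_t\le2\rho_t+10\Lambda h_{t-1}^2$ at a scored visit.*

*Proof.* Fix $t$ and omit it where possible. Let $\mu$ and $\nu$ be the laws of $F_t$ under $P^a$ and $G_{t-1}$. The weight $W_{t-1}$ depends only on $(H_{t-1},M_{t-1})$, so it does not alter the kernel of $(U_t,L_t)$. Assumption 1 therefore gives $h(\mu,\nu)=h_{t-1}$. The same argument for $Y$ gives $h(P^a,G)=h_T$, which proves the second claim of (i).

Since $W_{t-1}$ is a function of $H_t$, we have $E_\nu(Z\mid H_t)=z$. Expanding $V=Z/z^2-2/z+1/Z$ gives
$$E_\nu(V\mid H_t)=E_\nu(1/Z\mid H_t)-1/z.\tag{3}$$

(i) Let $\Delta_m=\sum_{j\le m}\{\pi^a(j)-\pi^\delta(j)\}$, which is nonnegative by Assumption 3. Because $\sum_m\delta^{-m}\pi^\delta(m)=1/Z$, summation by parts gives
$$D=(\delta-1)\sum_{m<K}\delta^{-m-1}\Delta_m\ \ge\ \frac{\delta-1}{\Lambda}\sum_{m<K}\Delta_m\ \ge\ \frac{\delta-1}{2\Lambda}\|\pi^a-\pi^\delta\|_1.$$
The law of $(F_t,M_t)$ is $\mu\otimes\pi^a$ under $P^a$, and $\{(Z/z)\nu\}\otimes\pi^\delta$ under $G_t$. Apply the triangle inequality through $\nu\otimes\pi^a$ and $\nu\otimes\pi^\delta$. Using
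$$(\sqrt{Z/z}-1)^2\le(Z/z-1)^2=ZV\le\Lambda V,$$
we obtain
$$h_t\le h_{t-1}+\sqrt{\frac{2\Lambda}{\delta-1}\,\nu D}+\sqrt{\Lambda\,\nu V}\le h_{t-1}+\sqrt{\gamma e_t}.$$
The last step is Cauchy–Schwarz.

(ii) The laws $G$ and $G_t$ agree on $(H_t,M_t)$, so $E_G(\delta^{-M_t})=\nu(1/z)$. Hence $\varepsilon_t=\mu b-\nu(1/z)$. By (3), $e_t=\nu b-\nu(1/z)$. The claim follows because $0\le b\le1$.

(iii) Put $\phi=zb-1=zD+(z/Z-1)$. Then $\mu\phi=\rho_t$ and $|\phi|\le\Lambda$. By (3),
$$e':=\nu\phi=\nu\{z(D+V)\}\ge e_t.$$
Since $D\le1$ and $z,Z\in[1,\Lambda]$,
$$\phi^2\le2z^2D^2+2z^2V/Z\le2\Lambda z(D+V),$$
so $\nu\phi^2\le2\Lambda e'$. Now write
$$d\mu-d\nu=(\sqrt{d\mu}-\sqrt{d\nu})^2+2\sqrt{d\nu}\,(\sqrt{d\mu}-\sqrt{d\nu}).$$
Integrating $\phi$ and applying Cauchy–Schwarz gives
$$e'-\rho_t\le\Lambda h_{t-1}^2+2h_{t-1}\sqrt{2\Lambda e'}\le5\Lambda h_{t-1}^2+e'/2.$$
Rearranging proves (iii). ∎

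**Lemma 2.** *Let $K=1$ and $\pi_t\le\pi_t^a\le f(\pi_t)$ for all $t$. The unmeasured variables can be enlarged so that the treatment is exactly incremental, without changing the laws of the original variables.*

*Proof.* Write $\pi_t^a=\theta f(\pi_t)+(1-\theta)\pi_t$ with $\theta=\theta(F_t)\in[0,1]$. Append to $U_t$ a variable $B_t$ drawn as follows, given $F_t$. With probability $\theta$ it equals $\pi_t$. Otherwise it is a Bernoulli$(\pi_t)$ draw.

Use exposure probability $B_t$ under current practice and $f(B_t)$ under treatment, and let no other kernel depend on $B_t$. Since $f(0)=0$ and $f(1)=1$, averaging over $B_t$ returns $\pi_t$ and $\pi_t^a$. ∎

## Appendix B. Identification and upper bounds

**Proof of Theorem 1.** If $h_{t-1}=0$, Lemma 1(ii) gives $\varepsilon_t=e_t\ge0$. If also $\varepsilon_t=0$, Lemma 1(i) gives $h_t=0$. Induction proves (a) and (b).

When $e_t=0$, we have $Z_t=z_t$ almost surely under $G_{t-1}$. The same holds under $P$, because $W_{t-1}>0$. For $K=1$, $Z_t=1+(\delta-1)\pi_t$ and $z_t=1+(\delta-1)p_t$. Thus $\pi_t=p_t$, which proves (c). ∎

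**Proof of Theorem 2.** Redefine $W_t$ using the factors $\varphi(p_j)/p_j$ when $M_j=1$, and $\{1-\varphi(p_j)\}/(1-p_j)$ when $M_j=0$. Define $G_t$, $\mu$ and $\nu$ accordingly.

Suppose $\varphi$ is strictly concave and $\mu=\nu$ at visit $t$, as is true at $t=1$. Since $E_\nu(\pi_t\mid H_t)=p_t$, Jensen's inequality gives
$$Q(M_t=1)=\nu\pi_t^a\le\nu\varphi(\pi_t)\le\nu\varphi(p_t)=G^\varphi(M_t=1).$$
Equality forces $\pi_t=p_t$ and $\pi_t^a=\varphi(p_t)$, $\nu$-almost surely. The laws of $(F_t,M_t)$ under $P^a$ and $G_t$ then agree. Induction and Assumption 1 give the implication.

Suppose $\varphi$ is not strictly concave. Then there is a random variable $\pi\in[0,1]$ with exactly two values and mean $p\in(0,1)$ such that $E\varphi(\pi)\ge\varphi(p)$. Use $\pi$ as the hidden propensity at visit $T$, independently of the past, and set
$$\pi_T^a=\varphi(\pi)\,\varphi(p)/E\varphi(\pi).$$
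Let the earlier visits be unconfounded and meet the ceiling. All uptake rates then match.

Under $G_T$, the law of $\pi$ has density
$$\pi\frac{\varphi(p)}p+(1-\pi)\frac{1-\varphi(p)}{1-p}$$
relative to its law under $P$. This density is strictly increasing in $\pi$, because $\varphi(p)>p$. Let $Y$ indicate the larger value of $\pi$. Then $E_{G^\varphi}(Y)>E_P(Y)=\Psi^a$. ∎

**Proof of Theorem 3.** (a) The densities of $P^a$ and $G$ relative to $P$ are $\delta^M/Z$ and $\delta^M/z$. Thus $R:=dP^a/dG=z/Z$. Since $E_{P^a}(\delta^{-M}\mid U,L)=1/Z$,
$$E_G(R^2)=E_{P^a}(z/Z)=E_Q(z\delta^{-M})=1+\rho.$$
This is the divergence identity.

Let $R_0=E_G(R\mid L,M)=dQ/dG_X$, and let $m_Y=E_P(Y\mid L,M)=E_G(Y\mid L,M)$. Then
$$\Psi^a-\psi^{di}=E_G\{(R-R_0)(Y-m_Y)\},\qquad E_G(R-R_0)^2=\rho-\chi^2(Q\,\|\,G_X).$$
Cauchy–Schwarz gives (1), with equality if $Y$ is affine in $R$.

(b) By Lemma 2, the bound (1) applies. The covariate $L$ has the same law under $P$, $Q$ and $G$. Strata with $p\in\{0,1\}$ have $p=q=g$ and contribute nothing. In the other strata, $z(1-1/\delta)=(g-p)/\{g(1-g)\}$. Therefore
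$$\rho=E_P\left\{\frac{(g-p)(g-q)}{g(1-g)}\right\},\qquad\chi^2(Q\,\|\,G_X)=E_P\left\{\frac{(g-q)^2}{g(1-g)}\right\}.$$
Subtracting gives (2).

(c) Jensen's inequality shows that $p\le q\le g$ in every stratum. Let $U$ be an independent fair sign, and set $\pi=p$ and $\pi^a=q+\eta U\,1\{L=l\}$. Use the outcome kernel
$$P(dy\mid L,M)\{1+UM(y-m_Y)\}.$$
For small $|\eta|$, this model satisfies the conditions of (b) and reproduces both observed laws. It has
$$\Psi^a=\psi^{di}+\eta\,P(L=l)\operatorname{Var}_P(Y\mid L=l,M=1),$$
which varies with $\eta$. ∎

**Proof of Theorem 4(a).** We have $|\varepsilon_t|\le\varepsilon\le2$, and $|\rho_t|\le\Lambda\varepsilon$ at scored visits. All implied constants below depend only on $\delta,K,T$.

Lemma 1(i)–(ii) give $h_1=O(\varepsilon^{1/2})$. Suppose $h_{t-1}=O(\varepsilon^\omega)$ with $\omega\le1/2$. At a scored visit, parts (i) and (iii) give $h_t=O(\varepsilon^\omega)$. At an unscored visit, parts (i) and (ii) give $h_t=O(\varepsilon^{\omega/2})$. The exponent is halved at most $r-1$ times, so $h_T=O(\varepsilon^{1/2^r})$. ∎

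**Proof of Corollary 1.** Identity (3) also holds under $P$, so $\varepsilon_t'=E_P(D_t+V_t)\ge0$. Since $W_{t-1}\le\Lambda^{t-1}$, we have $e_t\le\Lambda^{t-1}\varepsilon_t'$. Summing Lemma 1(i) over $t$ gives the bound. ∎

## Appendix C. Proof of Theorem 4(b)

We may assume $s\ge1$. The record for $s=0$ is a function of the record for $s=1$, and both designs have the same $r$. Throughout, $p_t$, $z_t$ and $G$ are computed from $P_\circ$, and $L_{T+1}$ denotes $Y$.

**Step 1: scales.** For $s<t\le T$, define
$$\xi_t=f(p_t)-E_{P_\circ}\{f(p_t)\mid H_{t-1},M_{t-1}\},$$
and let $\xi_{T+1}=Y-E_{P_\circ}(Y\mid H_T,M_T)$. These variables are bounded by one in absolute value. By regularity, their conditional variances given $(H_{t-1},M_{t-1})$ are all at least some $v>0$.

Put $c_0=(\delta-1)/(2\delta)$ and $\kappa=2\delta^2/(c_0v)$. For small $\eta>0$, set
$$\eta_T=\eta,\qquad\eta_{t-1}=\kappa\eta_t^2\quad(s<t\le T).$$
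Then $\eta_s^2$ is a constant multiple of $\eta^{2^r}$. Order symbols below refer to $\eta\to0$ and are uniform over the finitely many histories.

**Step 2: the model.** Up to and including $L_s$, use the kernels of $P_\circ$, with no hidden variables and with $\pi_t^a=f(p_t)$ for $t<s$. For $t\ge s$, let $U_t$ be a fair sign independent of the past and of $L_t$. Set
$$\pi_t=p_t+\eta_tU_t,\qquad\pi_t^a=f(\pi_t)-\tau_t.$$
Here $\tau_s=0$. For $t>s$, $\tau_t$ is a function of the recorded past $X_t=(\bar L_s,\bar M_{t-1})$, to be chosen in Step 4.

Bayes' rule gives
$$u_t:=E_P(U_t\mid H_t,M_t)=\eta_t\frac{M_t-p_t}{p_t(1-p_t)}.$$
Draw $L_{t+1}$ from
$$P_\circ(\,\cdot\mid H_t,M_t)\left\{1-\tfrac12(U_t-u_t)\,\xi_{t+1}\right\}.\tag{4}$$
This is a probability kernel, because $\xi_{t+1}$ is conditionally centred and $|U_t-u_t|\le2$. Averaging over $U_t$ shows that every measured variable has the same conditional law, given the measured past, as under $P_\circ$. The target law is therefore exactly $P_\circ$.

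**Step 3: the measured variables under treatment.** The function $f$ is concave and $|f''|\le2\delta^2$. Hence
$$P^a(M_t=1\mid H_t)=f(p_t)-J_t-\tau_t,\qquad0\le J_t\le\delta^2\eta_t^2.\tag{5}$$
Suppose $\tau_t=O(\eta_t^2)$. Bayes' rule and the identity $f'(p)=f(p)\{1-f(p)\}/\{p(1-p)\}$ give
$$u_t^a:=E_{P^a}(U_t\mid H_t,M_t)=\eta_t\frac{M_t-f(p_t)}{p_t(1-p_t)}+o(\eta_t).$$
Averaging (4) under $P^a$ then shows that $L_{t+1}$ has conditional law
$$P_\circ(\,\cdot\mid H_t,M_t)(1+\lambda_t\xi_{t+1}),\qquad\lambda_t=\frac{u_t-u_t^a}2=\frac{\delta-1}{2z_t}\,\eta_t+o(\eta_t).\tag{6}$$
In particular, $\{c_0+o(1)\}\eta_t\le\lambda_t=O(\eta_t)$ for both values of $M_t$.

**Step 4: concealing the shortfall.** We choose the $\tau_t$ in order, so that $0\le\tau_t=O(\eta_t^2)$. Suppose this has been done before visit $t>s$. Define
$$\tau_t=E_{P^a}\{f(p_t)-J_t\mid X_t\}-E_G\{f(p_t)\mid X_t\}.$$
The right side involves only the law of $H_t$, which has already been specified. By (5), this choice gives
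$$P^a(M_t=1\mid X_t)=G(M_t=1\mid X_t).\tag{7}$$

It remains to check the sign and size of $\tau_t$. By (5), (6) and $\eta_{j-1}=\kappa\eta_j^2$, the law of $(H_{t-1},M_{t-1})$ under $P^a$ has density $1+O(\eta_{t-1}^2)$ relative to its law under $G$. The same is true conditionally on $X_t$, which is a function of $(H_{t-1},M_{t-1})$.

By (6), the conditional mean of $f(p_t)$ given $(H_{t-1},M_{t-1})$ exceeds its value under $G$ by $\lambda_{t-1}$ times the conditional variance of $\xi_t$. Therefore
$$\{c_0v+o(1)\}\eta_{t-1}\le E_{P^a}\{f(p_t)\mid X_t\}-E_G\{f(p_t)\mid X_t\}=O(\eta_{t-1}).$$
Since $c_0v\,\eta_{t-1}=2\delta^2\eta_t^2$ and $J_t\le\delta^2\eta_t^2$, we obtain $0\le\tau_t=O(\eta_t^2)$ for small $\eta$. This completes the induction.

**Step 5: conclusion.** Strict positivity keeps $f(p_t)-p_t$ away from zero. Hence $\pi_t\le\pi_t^a\le f(\pi_t)$ for small $\eta$, and Lemma 2 makes the model exactly incremental.

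Factor the law of $X$ into the law of $H_s$, the law of $M_s$ given $H_s$, and the laws of $M_t$ given $X_t$ for $t>s$. By (7), only the second factor differs between $Q$ and $G_X$. By (5),
$$dQ/dG_X=1+O(\eta_s^2)=1+O(\eta^{2^r}).\tag{8}$$
The law of $(H_T,M_T)$ under $P^a$ has density $1+O(\eta^2)$ relative to its law under $G$. Applying (6) to $Y$ gives
$$\Psi^a-E_G(Y)\ge\{c_0v+o(1)\}\eta.\tag{9}$$
Taking $\eta$ to be a small multiple of $x^{1/2^r}$ proves the claim. ∎

## Appendix D. Proof of Theorem 5

(a) We first show that the g-formula is Lipschitz. Let $P$ and $P'$ be two laws of $O$, with $z_t=1$ and $z_t'=1$ at their respective null histories. For each value $w$ of $H_t$,
$$P(w)\{z_t(w)-z_t'(w)\}=\sum_m\{\delta^m-z_t'(w)\}\,(P-P')(w,m).$$
Hence $E_P|z_t-z_t'|\le\Lambda\|P-P'\|_1$. Also $W_T'\le\Lambda^T$ and $|W_T-W_T'|\le\Lambda^T\sum_t|z_t-z_t'|$. The corresponding g-formula laws of $O$ therefore satisfy
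$$\|G-G'\|_1\le\Lambda^T(1+T\Lambda)\|P-P'\|_1.$$

An empirical law on at most $N$ points, based on at least $n$ draws, has expected $L_1$ error at most $\sqrt{N/n}$. Thus $\mathcal E=\|\hat G-G\|_1+\|\hat Q-Q\|_1$ has mean at most $\alpha k_n$. By Markov's inequality, $\mathcal E\le k_n$ with probability at least $1-\alpha$.

On that event, $|\hat\psi-\psi^{inc}|\le k_n$ and $\varepsilon\le\hat\varepsilon+k_n$. Visits $1,\ldots,s$ are scored, so Theorem 4(a) gives $\Psi^a\in\hat I$. The length bound follows from $\hat\varepsilon\le\varepsilon+\mathcal E$ and Jensen's inequality.

(b) We use the standard two-point argument for interval length (see Low, 1997). The reference model has target law $P_\circ$, no hidden variables and an exactly incremental treatment. Its data laws are $(P_\circ,G_X)$, and its estimand is $E_G(Y)$.

If $n_1\le n_0$, take the model of Appendix C as the alternative. Its target law is $P_\circ$, and its trial law satisfies (8).

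If $n_0<n_1$, modify that construction at visit $s$, again taking $s\ge1$. Replace $p_s$ by $\tilde p_s=p_s+\delta^3\eta_s^2$ in $\pi_s$ and $u_s$, and set
$$\tau_s=\tfrac12\{f(\tilde p_s+\eta_s)+f(\tilde p_s-\eta_s)\}-f(p_s).$$
Since $f'\ge1/\delta$ and $|f''|\le2\delta^2$, we have $0\le\tau_s=O(\eta_s^2)$. Now $P^a(M_s=1\mid H_s)=f(p_s)$. Equation (6), Step 4 and (9) hold as before, with $G$ still computed from $P_\circ$. The trial law is exactly $G_X$, while the target law has density $1+O(\eta^{2^r})$ relative to $P_\circ$.

In both cases, only the smaller sample distinguishes the two models. Squared Hellinger distance is subadditive over independent observations. The total variation distance between the two laws of the data is therefore $O(\sqrt n\,\eta^{2^r})$. Choose $\eta$ to be a sufficiently small multiple of $n^{-1/2^{r+1}}$, so that this distance is at most $(1-2\alpha)/2$.

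Under the reference model, an honest interval then contains both estimands with probability at least $(1-2\alpha)/2$. By (9), the estimands differ by at least $c_0v\eta/2$. Hence $E|I|\ge(1-2\alpha)c_0v\eta/4$, as required. ∎

## References

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2019). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23:221–233.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2022). Long story short: Omitted variable bias in causal machine learning. NBER Working Paper 30302.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society B*, 82:661–683.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84:3–37.

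Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. *Biometrika*, 112.

Gail, M. H., Wieand, S., and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71:431–444.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association*, 114:645–656.

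Knaeble, B., Osting, B., and Tshiaba, P. (2024). Partial identification of the average treatment effect with stochastic counterfactuals and discordant twins. Preprint.

Levis, A. W., Kennedy, E. H., McClean, A., Balakrishnan, S., and Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.

Liu, J. and Ghassami, A. (2026). Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554.

Neuhaus, J. M., Kalbfleisch, J. D., and Hauck, W. W. (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. *International Statistical Review*, 59:25–35.

Shen, S., Bacak, V., and Kennedy, E. H. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization & offending. arXiv:2601.17779.

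Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248.

Wen, L., Marcus, J. L., and Young, J. G. (2023). Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. *Statistical Methods in Medical Research*, 32:509–523.

Wen, L. and Sarvet, A. L. (2025). Estimating average treatment effects when treatment data are absent in a target study. arXiv:2509.22543.
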